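# Exact Bayes Risk Range for Within-Class Mixing of Gaussian Classes via Nikodym Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling-based shift correction (IS²C) treats partial domain adaptation by training on combinations $\theta X_1+(1-\theta)X_2$ of source samples from the same class. Mixing makes each class more compact, and this is expected to lower the risk. We determine how far this holds for Gaussian classes, where a fixed ratio $\theta\in(0,1)$ simply multiplies every covariance by $\sigma^2=\theta^2+(1-\theta)^2$. In every dimension $d$, allowing arbitrary covariances and any finite number of classes, we find the closure of the set of pairs of Bayes errors before and after mixing. Its boundary consists of two chi-square curves, with $d$ and $d-1$ degrees of freedom. In particular, the worst-case factor by which mixing multiplies the Bayes error is exactly $\sigma^{-(d-1)}$. When the dimension is also unrestricted, the Bayes error can approximate any continuous $[0,1]$-valued function of $\theta\in[0,1/2]$. For the cross-entropy loss, fixed-ratio mixing of Gaussian classes retains at least half of the label information. The constant $1/2$ is optimal for every $\theta\in(0,1)$ as the dimension and the number of classes grow.

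**Index Terms:** Partial domain adaptation, within-class mixup, Bayes error, Gaussian classes, Nikodym sets.

## I. Introduction

Partial domain adaptation (PDA) transfers a classifier from a labeled source domain to an unlabeled target domain that contains only some of the source classes. The usual remedy for this label shift is to reweight the source. Guo et al. [1] proposed IS²C, which builds a *sampling domain* instead. A label is drawn according to the target proportions, and two source samples with that label are mixed with ratio $\theta$.

Their Theorem 1 bounds the target error by the sampling-domain error $\varepsilon_c$ plus three nonnegative terms, one of which is the price of mixing. Within this bound, mixing is meant to pay for itself by lowering $\varepsilon_c$. Their Proposition 1 shows that $\varepsilon_c$ is at most the reweighted source error when every output of the model is convex. However, the outputs sum to one, so this assumption makes them all affine, and the two errors are then equal. On the evidence of experiments with Gaussian data and image features, Guo et al. suggest that the inequality extends to non-convex models [1, Sec. V-C].

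We study how far such an extension can go in a setting that favors it. The classes are Gaussian, so mixing shrinks each class about its own mean without changing its shape. The label shift is corrected exactly. The model is unrestricted and may be retrained on the sampling domain. Even so, the inequality fails, and we find its optimal replacement.

The paper makes three contributions.

1. For Gaussian classes, every dimension and every fixed mix-ratio, we determine the closure of the joint range of the two Bayes errors, over all finite numbers of classes. We also show that the expected inequality always holds if and only if there is one dimension or there are at most two classes.
2. We construct Gaussian classes that are nearly indistinguishable on any prescribed set of values of the first $d-1$ coordinates, and nearly separable elsewhere, apart from a set of small probability. This gives the upper boundary of the range. It also shows that, with enough dimensions and classes, Beta-distributed mixing can turn a Bayes error near $0$ into one near $1$.
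3. For the cross-entropy that IS²C minimizes, we prove that fixed-ratio mixing of Gaussian classes changes the label information by a factor in $[1/2,2]$. Over all dimensions and numbers of classes, both endpoints are sharp.

Section II reviews earlier work. Section III states the results, Section IV gives the two main constructions, and Section V discusses examples and scope. Section VI concludes. The remaining proofs are in the Supplementary Material at the end.

## II. Related Work

The sampling step of IS²C is a within-class form of mixup [2]. Carratino et al. [3] interpret mixup as shrinking the data toward the mean and adding noise. Chidambaram et al. [4] show that mixup can fail to fit the original data when mixed points collide with points of another class. Oh and Yun [5] prove a sample-complexity benefit for linear classification of two Gaussian classes. Our question concerns the optimal population risk, in a case where mixing only rescales each class.

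The closest result we know is due to Theisen et al. [6, Prop. 2]. For Gaussian classes with a common covariance $\tau^2\Sigma$, they show that the Bayes error is nondecreasing in $\tau$. For a common covariance, the label information is also monotone. Aishwarya and Li [7] prove this for all contractions of the whitened means.

Further monotone cases follow by applying geometric theorems to the level sets of the densities. Anderson's theorem [8] covers two classes, the theorem of Csikós [9] covers proportional covariances, and that of Bezdek and Naszódi [10] covers diagonal covariances. Our upper bound uses a coordinate-by-coordinate argument as in [10]. We are not aware of an earlier sharp comparison for general covariances.

That dilating thin overlapping sets can greatly enlarge their union is a classical feature of Besicovitch sets, exploited by Fefferman [11]. Our first construction is a finite version of the Venetian blind method behind Falconer's sets with prescribed projections [12]. It relies on his existence theorem for Nikodym sets, which was reproved in [13]. Our second construction uses the Jordan–Wigner matrices [14].

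## III. Sampling Domain: Theoretical Analysis

Let $K$ be the number of classes shared by the two domains, with target proportions $\pi_j>0$. Outlier source classes have weight zero and play no further role. A model $h$ is a measurable map from $\mathbb R^d$ to probability vectors. As in [1], its error is $\varepsilon(h)=\mathbb E[1-h_Y(X)]$. Logarithms are natural, and $\xi,\zeta$ always denote independent standard Gaussian vectors or scalars.

### A. Gaussian Sampling Framework

**Definition 1 (Gaussian Problem).** A Gaussian problem is a finite family $(\pi_j,m_j,\Sigma_j)_{j\le K}$ with positive definite $\Sigma_j$, where $P_s(X|Y=j)=\mathcal N(m_j,\Sigma_j)$. At *scale* $s>0$, class $j$ has proportion $\pi_j$ and the density $f_{j,s}$ of $\mathcal N(m_j,s^2\Sigma_j)$. The Bayes error at scale $s$ is
$$\mathcal E(s)=1-\int\max_j\pi_jf_{j,s}(x)\,dx,$$
and $I(s)$ denotes the mutual information between $X$ and $Y$.

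The reweighted source is the problem at scale $1$. It equals the target domain when there is no conditional shift. If $X_1,X_2$ are independent samples of class $j$, then $\theta X_1+(1-\theta)X_2$ has density $f_{j,\sigma}$, where
$$\sigma^2=\theta^2+(1-\theta)^2\in[1/2,1].$$
Thus the sampling domain is the problem at scale $\sigma$. We write
$$\varepsilon_w^*=\mathcal E(1),\qquad \varepsilon_c^*=\mathcal E(\sigma),\qquad I_w=I(1),\qquad I_c=I(\sigma).$$
Unless stated otherwise, $\theta\in(0,1)$ is fixed.

**Definition 2 (Shrinkage Curve).** Let $F_k$ be the distribution function of $\chi^2_k$. For $a\in[0,1]$, set
$$\Psi_k(a)=F_k\big(F_k^{-1}(a)/\sigma^2\big)\quad(k\ge1),\qquad \Psi_0(a)=a,$$
with $\Psi_k(0)=0$ and $\Psi_k(1)=1$.

### B. Bayes Error Analysis

**Theorem 1.** *Let $d\ge1$. The closure of the set of pairs $(\varepsilon_w^*,\varepsilon_c^*)$, over all Gaussian problems in $\mathbb R^d$ with any finite number of classes, is*
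$$\big\{(a,b)\in[0,1]^2:\ 1-\Psi_d(1-a)\le b\le\Psi_{d-1}(a)\big\}. \tag{1}$$
*In particular, over problems with at least two classes,*
$$\sup\frac{\varepsilon_c^*}{\varepsilon_w^*}=\big(\theta^2+(1-\theta)^2\big)^{-(d-1)/2}. \tag{2}$$

The lower boundary in (1) is the largest benefit that compact clusters can give. The upper boundary is the optimal replacement for the inequality $\varepsilon_c^*\le\varepsilon_w^*$. Since $\varepsilon_c^*$ is a Bayes error, an increase in it cannot be repaired by a different architecture or by more data.

The upper boundary improves when the covariances share structure.

**Proposition 1.**

*(i) Suppose that linearly independent vectors $e_1,\dots,e_p$ satisfy $e_i^\top\Sigma_j^{-1}e_l=0$ for all $i\ne l$ and all $j$. Then $\varepsilon_c^*\le\Psi_{d-p}(\varepsilon_w^*)$. This curve is optimal for every $1\le p\le d$.*

*(ii) The inequality $\varepsilon_c^*\le\varepsilon_w^*$ holds for all Gaussian problems with $K$ classes in $\mathbb R^d$ if and only if $d=1$ or $K\le2$.*

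One can always take $p=1$. The monotone cases of the Bayes error listed in Section II all have $p=d$.

Sharpness follows from a stronger statement, which prescribes the Bayes error at all relevant scales at once. Let $\gamma_s=\mathcal N(0,s^2I_k)$.

**Theorem 2.** *Let $k\ge1$, let $S\subset\mathbb R^k$ be Borel, and let $\eta>0$. There is a Gaussian problem in $\mathbb R^{k+1}$ with equiprobable classes such that*
$$|\mathcal E(s)-\gamma_s(S)|\le\eta\qquad\text{for all }s\in[2^{-1/2},1].$$
*Moreover, one classifier is Bayes optimal at every scale.*

This has consequences for the choice of $\theta$. It also covers the Beta-distributed ratio used in the implementation of IS²C.

**Corollary 1.**

*(i) For every continuous $\varphi:[0,1/2]\to[0,1]$ and $\eta>0$, there is a Gaussian problem, in some dimension, whose Bayes error at mix-ratio $\theta$ is within $\eta$ of $\varphi(\theta)$ for all $\theta\in[0,1/2]$.*

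*(ii) Let $d\ge2$ and $a\in(0,1)$. Draw $\theta$ independently for each sample from a law $\nu$ on $(0,1)$, and let $\varepsilon_\nu^*$ be the resulting Bayes error. Over Gaussian problems in $\mathbb R^d$,*
$$\mathbb E_{\theta\sim\nu}\Psi_{d-1}(a)\le\sup\{\varepsilon_\nu^*:\varepsilon_w^*\le a\}\le\mathbb E_{\theta\sim\nu}\Psi_d(a).$$
*Both bounds tend to $1$ as $d\to\infty$.*

Consequently, every bound of the form "$\varepsilon_c$ plus nonnegative terms" can be nearly vacuous for all models at once. This happens for Gaussian classes with no conditional shift, exact label correction and target Bayes error near zero.

### C. Dimension-free Analysis

IS²C is trained with cross-entropy, whose minimum at scale $s$ is $H(Y)-I(s)$. Denote the minima on the reweighted source and the sampling domain by $\mathcal L_w^*$ and $\mathcal L_c^*$.

**Theorem 3.** *Every Gaussian problem satisfies $I_w/2\le I_c\le2I_w$. In particular,*
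$$\mathcal L_c^*\le\tfrac12\big(\mathcal L_w^*+H(Y)\big).$$
*For every $\theta\in(0,1)$, there are problems of growing dimension with $K\to\infty$ equiprobable classes such that*
$$\varepsilon_w^*\to0,\qquad \mathcal L_w^*=o(\log K),\qquad \mathcal L_c^*=\big(\tfrac12+o(1)\big)\log K.$$
*The same holds with $w$ and $c$ exchanged. Hence both constants $1/2$ and $2$ are optimal.*

Thus an arbitrarily small fixed amount of mixing can remove almost half of the label information. For the error itself, the worst possible loss of accuracy is polynomial in the number of classes.

**Proposition 2.**

*(i) Every Gaussian problem with $K$ equiprobable classes satisfies $1-\varepsilon_c^*\ge\sqrt{(1-\varepsilon_w^*)/K}$.*

*(ii) For each $\theta\in(0,1)$ there is $\beta>0$ such that, for all large $K$, some Gaussian problem with $K$ equiprobable classes in dimension $O_\theta(\log K)$ has $\varepsilon_w^*\le K^{-\beta}$ and $\varepsilon_c^*\ge1-K^{-\beta}$.*

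## IV. Sampling Domain: The Constructions

Both constructions have the form $X=(U,V)$, where $U$ is Gaussian and independent of the label. Given $U$, the label sets the mean of $V$ through an affine function of $U$. Mixing reduces the noise in $V$, but it also moves $U$ to values where these means nearly coincide.

### A. Nikodym-based Construction: Proof of Theorem 2

We use the following published result.

**Falconer's theorem** ([12]; see also [13]). *For $k\ge2$, there is a Lebesgue null set $N\subset\mathbb R^k$ such that every $u\in\mathbb R^k$ lies on an affine hyperplane $H_u$ with $H_u\setminus\{u\}\subset N$.*

For $k=1$ the statement holds with $H_u=\{u\}$ and $N=\emptyset$.

**Lemma 1.** *Let $S\subset\mathbb R^k$ be Borel and $\kappa>0$. There are compact sets $B\subset S$ and $G\subset\mathbb R^k\setminus S$ with $\gamma_1(B\cup G)\ge1-\kappa$, and a constant $C$, with the following property. For every integer $T\ge2$, there are affine functions $v_1,\dots,v_M:\mathbb R^k\to\mathbb R$ such that*
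$$|v_1(u)|\ge|v_2(u)|\ge\dots\ge|v_M(u)|\ge1\qquad(u\in G), \tag{3}$$
$$\max_n|v_n(u)|\le C,\qquad \min_n|v_n(u)|\le C/T\qquad(u\in B). \tag{4}$$

The number $M$ depends on $T$, but $C$ does not.

*Proof.* By inner regularity, choose compact sets $B\subset S$ and $G\subset\mathbb R^k\setminus(S\cup N)$ with $\gamma_1(B\cup G)\ge1-\kappa$.

For $u\in B$, the hyperplane $H_u$ misses $G$, so it has positive distance from $G$. Hence there is an affine function $a_u$ that vanishes on $H_u$ and satisfies $|a_u|\ge2$ on $G$. The open sets $\{|a_u|<1\}$ cover $B$. Compactness gives affine functions $a_1,\dots,a_J$ with
$$\min_i|a_i|\ge2\ \text{ on }G,\qquad \min_i|a_i|<1\ \text{ on }B.$$
If $B$ or $G$ is empty, one constant function has these properties.

Choose $R\ge2$ bounding every $|a_i|$ on $B\cup G$. Put $A=e^2(R+1)$ and $C=A^J$. Given $T$, let $z_t=-1+2t/T$ and define
$$v_{i,t}(u)=A^{J-i}e^{1-z_t}\big(a_i(u)-z_t\big),\qquad 1\le i\le J,\quad 0\le t\le T.$$
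List these $M=J(T+1)$ functions in lexicographic order of $(i,t)$.

Let $u\in G$. For $z\in[-1,1]$ we have $|a_i(u)-z|\ge1$, so
$$\frac{d}{dz}\log\big(e^{1-z}|a_i(u)-z|\big)=-1-\frac1{a_i(u)-z}\le0.$$
Thus $|v_{i,t}(u)|$ is nonincreasing in $t$. Also $A^{J-i}\le|v_{i,t}(u)|\le A^{J-i+1}$. These two facts give (3).

Let $u\in B$. The bound $|v_{i,t}(u)|\le A^{J-i+1}\le C$ still holds. Some $i$ has $|a_i(u)|<1$, and then some $t$ has $|a_i(u)-z_t|\le1/T$. For this pair, $|v_{i,t}(u)|\le A^{J-1}e^2/T\le C/T$. This gives (4). ∎

**The classes.** Take $K=T^M$ equiprobable classes, indexed by digit strings $\mathbf j\in\{0,\dots,T-1\}^M$, and set
$$\mu_{\mathbf j}(u)=\sum_{n=1}^M j_nT^{M-n}v_n(u).$$
At scale $s$, class $\mathbf j$ is the law of
$$U=s\xi\in\mathbb R^k,\qquad V=\mu_{\mathbf j}(U)+sT^{-1/2}\zeta\in\mathbb R.$$
Since $\mu_{\mathbf j}$ is affine, this is a nondegenerate Gaussian with mean $(0,\mu_{\mathbf j}(0))$ and covariance proportional to $s^2$, as Definition 1 requires.

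At every scale, the Bayes rule chooses the $\mu_{\mathbf j}(U)$ nearest to $V$. Let $e_s(u)$ be its error given $U=u$, so that $\mathcal E(s)=\int e_s\,d\gamma_s$. Fix $s\in[2^{-1/2},1]$.

**Separation on $G$.** Let $u\in G$, and let $\mathbf j,\mathbf j'$ first differ at position $n$. By (3),
$$|\mu_{\mathbf j}(u)-\mu_{\mathbf j'}(u)|\ge|v_n(u)|\Big(T^{M-n}-(T-1)\sum_{l>n}T^{M-l}\Big)=|v_n(u)|\ge1.$$
Therefore $e_s(u)\le\mathbb P(sT^{-1/2}|\zeta|\ge1/2)\le4/T$.

**Overlap on $B$.** Let $u\in B$, and choose $n$ with $|v_n(u)|\le C/T$. Once the first $n-1$ digits are fixed, (4) confines $\mu_{\mathbf j}(u)$ to an interval of length at most
$$(T-1)T^{M-n}\frac CT+C(T-1)\sum_{l>n}T^{M-l}\le2CT^{M-n}.$$
So all $K$ means lie in $T^{n-1}\le K/T$ intervals of total length at most $2CK/T$.

Let $\phi_\delta$ be the $\mathcal N(0,\delta^2)$ density. For any interval $Q$,
$$\int\sup_{\mu\in Q}\phi_\delta(y-\mu)\,dy=1+\frac{|Q|}{\sqrt{2\pi}\,\delta}.$$
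Here $\delta=sT^{-1/2}$, so $\sqrt{2\pi}\,\delta\ge T^{-1/2}$. Summing over the intervals gives
$$1-e_s(u)=\frac1K\int\max_{\mathbf j}\phi_\delta\big(y-\mu_{\mathbf j}(u)\big)\,dy\le\frac1T+\frac{2C}{\sqrt T}.$$

**Integration.** Since $\gamma_s\le2^{k/2}\gamma_1$, we obtain
$$|\mathcal E(s)-\gamma_s(S)|\le2^{k/2}\kappa+\frac4T+\frac{2C}{\sqrt T}.$$
Choose $\kappa$ small, which fixes $C$, and then choose $T$ large. This proves Theorem 2. ∎

### B. Anticommuting Construction: Proof of Theorem 3

**The inequalities.** Let $\{s_0,s_1\}=\{1,\sigma\}$, in either order. Since $(s_1/s_0)^2\ge1/2$, there is a real $\lambda$ with
$$\lambda^2+(1-\lambda)^2=(s_1/s_0)^2. \tag{5}$$
Let $X,X'$ be conditionally independent samples of class $Y$ at scale $s_0$. Then $\lambda X+(1-\lambda)X'$ is a sample of class $Y$ at scale $s_1$. Data processing and conditional independence give
$$I(s_1)\le I(Y;X,X')\le2I(s_0). \tag{6}$$

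**The classes.** We construct problems for which (6) is asymptotically tight. Let $k\to\infty$, $r=2^k$ and $\Delta=1-\sigma$. For $1\le i\le k$, set
$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)}.$$
These $r\times r$ matrices are symmetric and traceless. They square to the identity and anticommute pairwise. Hence $\sum_iu_i\Gamma_i$ squares to $\|u\|^2I_r$, and for $u\ne0$ the matrix
$$W(u)=s_0\sqrt k\,I_r+\sum_{i=1}^ku_i\Gamma_i$$
has eigenvalues $s_0\sqrt k\pm\|u\|$, each with multiplicity $r/2$.

Let $c_1,\dots,c_K$ be a maximal family in the centered ball of radius $\sqrt r$ in $\mathbb R^r$ with pairwise distances at least $\rho=(10/\Delta)\sqrt{r/k}$. The balls of radius $\rho$ about these points cover that ball, so
$$\log K\ge\frac r2\log k-r\log\frac{10}{\Delta}. \tag{7}$$
The classes are equiprobable. At scale $s$, class $j$ is the law of
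$$U=s\xi\in\mathbb R^k,\qquad V=W(U)c_j+s\zeta\in\mathbb R^r.$$
This is a Gaussian problem, because $W(u)c_j$ is affine in $u$.

**Scale $s_1$.** With probability tending to one,
$$\big|\|U\|-s_0\sqrt k\big|\ge\Delta\sqrt k/2\qquad\text{and}\qquad\|\zeta\|\le2\sqrt r.$$
On this event,
$$\|W(U)^{-1}V-c_Y\|\le(4/\Delta)\sqrt{r/k}<\rho/2,$$
so the label can be recovered. Thus $\mathcal E(s_1)\to0$, and Fano's inequality gives $I(s_1)=(1-o(1))\log K$.

**Scale $s_0$.** Condition on $U$. The eigenvalues of $W(U)/s_0$ are $\lambda_\pm=\sqrt k\pm\|\xi\|$. The projection of $V/s_0$ onto each eigenspace has dimension $r/2$ and second moment at most $\lambda_\pm^2r+r/2$. Subadditivity of entropy and the Gaussian maximum-entropy bound give
$$I(s_0)=I(Y;V|U)\le\frac r4\sum_\pm\mathbb E\log(1+2\lambda_\pm^2).$$
We have $\mathbb E\lambda_+^2\le4k$ and $\mathbb E\lambda_-^2\le\mathbb E(k-\|\xi\|^2)^2/k=2$. By Jensen's inequality and (7),
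$$I(s_0)\le\frac r4\log(5+40k)\le\big(\tfrac12+o(1)\big)\log K.$$
The matching lower bound is (6). Taking $s_0=\sigma$ and then $s_0=1$ proves Theorem 3. ∎

## V. Examples and Other Analysis

**Three classes in the plane.** The failure of monotonicity needs neither many classes nor high dimension. Take three equiprobable classes with
$$U=sL\xi,\qquad V=\mu_j(U)+s\zeta,\qquad (\mu_1,\mu_2,\mu_3)(u)=(u,-u,1).$$
For large $L$, these are long thin clusters along the sides of a triangle.

Let $\bar\Phi$ be the standard Gaussian tail, and let $D(u)=|u|+\max(|u|,1)$ be the range of the three means. The two gaps between consecutive means are the three pairwise distances with the largest removed. So the conditional Bayes error is
$$e_s(u)=\frac23\bigg[\sum_{i<j}\bar\Phi\Big(\frac{|\mu_i(u)-\mu_j(u)|}{2s}\Big)-\bar\Phi\Big(\frac{D(u)}{2s}\Big)\bigg].$$
By monotone convergence, $\sqrt{2\pi}L\,\mathcal E(s)\to s^{-1}\int e_s(u)\,du$ as $L\to\infty$. Each $\mu_i-\mu_j$ is a nonconstant affine function, so the pair terms contribute a finite constant $C_0$ independent of $s$. The limit is therefore
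$$C_0-\frac23\int\bar\Phi\Big(\frac{|v|+\max(|v|,1/s)}2\Big)\,dv,$$
which is strictly decreasing in $s$. Hence, for each $\theta\in(0,1)$, we have $\varepsilon_c^*>\varepsilon_w^*$ once $L$ is large.

**The effect of dimension.** If $d\to\infty$ and $\theta(1-\theta)\sqrt{2d}\to\tau$, the central limit theorem gives
$$\Psi_{d-1}(a)\to\Phi\big(\Phi^{-1}(a)+\tau\big),\qquad \Phi=1-\bar\Phi.$$
The worst-case effect therefore begins at mix-ratios of order $d^{-1/2}$. For $d=2048$ and $\theta=0.1$, values that occur in [1], the Wilson–Hilferty approximation gives $\Psi_{2047}(0.01)\approx0.99998$.

**Scope.** The extremal problems have very many classes and very ill-conditioned covariances, and the number of classes in Theorem 2 is not explicit. They do not contradict the benchmark gains reported in [1]. They also concern the risk on the sampling domain, which is the first term of the IS²C bound, rather than the target error of a trained model. In Theorem 2 the same classifier is optimal on both domains, and what fails is the guarantee for it.

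## VI. Conclusion

For Gaussian classes and a fixed mix-ratio, the inequality $\varepsilon_c^*\le\varepsilon_w^*$ must in general be replaced by $\varepsilon_c^*\le\Psi_{d-1}(\varepsilon_w^*)$, and the inequality $I_c\ge I_w$ by $I_c\ge I_w/2$. Neither replacement can be improved without further assumptions. Simultaneously diagonalizable covariances restore the first inequality.

Two questions remain open. One is the best exponent $\beta$ in Proposition 2, which is positive and at most $1/2$. The other is the exact value in Corollary 1(ii).

## Supplementary Material

### A. Two Lemmas

The first lemma is the Neyman–Pearson lemma for a change of scale.

**Lemma 2.** *The function $\Psi_k$ is continuous, increasing and concave, with slope $\sigma^{-k}$ at $0$. For every measurable $\psi:\mathbb R^k\to[0,1]$,*
$$\mathbb E\psi(\sigma\xi)\le\Psi_k\big(\mathbb E\psi(\xi)\big).$$

*Proof.* The case $k=0$ is trivial. For $k\ge1$, we have $(d\gamma_\sigma/d\gamma_1)(u)=\Lambda(\|u\|^2)$, where
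$$\Lambda(q)=\sigma^{-k}e^{-(\sigma^{-2}-1)q/2}$$
is decreasing. Differentiation gives $\Psi_k'(F_k(q))=\Lambda(q)$, which proves the first sentence.

The inequality is trivial if $\mathbb E\psi(\xi)\in\{0,1\}$. Otherwise choose $q$ with $F_k(q)=\mathbb E\psi(\xi)$. For all $u$,
$$\big(\psi(u)-\mathbf 1\{\|u\|^2\le q\}\big)\big(\Lambda(\|u\|^2)-\Lambda(q)\big)\le0.$$
Integrating against $\gamma_1$ gives $\mathbb E\psi(\sigma\xi)\le F_k(q/\sigma^2)$. ∎

**Lemma 3.** *For finitely many $b_j\ge0$, $\mu_j\in\mathbb R$ and $\delta_j>0$,*
$$\int\max_jb_j\phi_{\sigma\delta_j}(y-\mu_j)\,dy\ge\int\max_jb_j\phi_{\delta_j}(y-\mu_j)\,dy.$$

*Proof.* Write $\lambda Q$ for the dilate of an interval $Q$ about its midpoint. Let $Q_j(t)=\{y:b_j\phi_{\delta_j}(y-\mu_j)>t\}$. The two sides equal
$$\sigma^{-1}\int_0^\infty\Big|\bigcup_j\sigma Q_j(t)\Big|\,dt\qquad\text{and}\qquad\int_0^\infty\Big|\bigcup_jQ_j(t)\Big|\,dt.$$
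Fix $t$. If $\sigma Q_j(t)$ lies in a component $Q$ of $\bigcup_i\sigma Q_i(t)$, then $Q_j(t)\subset\sigma^{-1}Q$, because dilation extends the longer interval at least as far on each side. Summing over the components gives $|\bigcup_jQ_j(t)|\le\sigma^{-1}|\bigcup_j\sigma Q_j(t)|$. ∎

### B. Proof of Proposition 1

*(i)* Bayes errors are invariant under invertible linear maps. Choose coordinates $X=(U,V)\in\mathbb R^{d-p}\times\mathbb R^p$ in which $e_1,\dots,e_p$ are the last $p$ basis vectors. The $V$-block of each precision matrix is then diagonal. So, given $U$ and $Y$, the coordinates of $V$ are independent Gaussians.

Passing from scale $1$ to scale $\sigma$ has two effects. It shrinks the law of $U$ about its class mean. It also multiplies the conditional standard deviations of $V$ by $\sigma$, leaving the conditional means unchanged as functions of $U$.

Define a hybrid problem by applying only the second change. Apply Lemma 3 to one coordinate of $V$ at a time, with all other coordinates fixed. This shows that the hybrid Bayes error $a'$ is at most $\varepsilon_w^*$.

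Let $h$ be the hybrid Bayes rule, and let $g_j(u)$ be its error given $Y=j$ and $U=u$. The function $g_j$ is the same in the hybrid problem and the sampling domain. Write the law of $U$ in class $j$ at scale $1$ as that of $u_j+A_j\xi$, and put
$$\psi(x)=\sum_j\pi_jg_j(u_j+A_jx).$$
Then $\mathbb E\psi(\xi)=a'$ and $\mathbb E\psi(\sigma\xi)=\varepsilon_c(h)$. By Lemma 2,
$$\varepsilon_c^*\le\varepsilon_c(h)\le\Psi_{d-p}(a')\le\Psi_{d-p}(\varepsilon_w^*).$$

For optimality, fix $a\in(0,1)$. If $k=d-p\ge1$, apply Theorem 2 to the centered ball $S$ with $\gamma_1(S)=a$. Then $\gamma_\sigma(S)=\Psi_k(a)$. Append $p-1$ independent standard Gaussian coordinates, which change neither Bayes error. The last $p$ basis vectors satisfy the hypothesis, and the pair of errors is arbitrarily close to $(a,\Psi_{d-p}(a))$. If $p=d$, identical classes with $\max_j\pi_j=1-a$ give the pair $(a,a)$.

*(ii)* If $d=1$ or $K\le2$, the precision matrices are simultaneously diagonalizable by congruence, so (i) applies with $p=d$. If $d\ge2$ and $K\ge3$, start from the three-class example in Section V. Append $d-2$ independent coordinates, and add $K-3$ classes of sufficiently small proportion. The strict inequality persists because the Bayes error is continuous in the proportions. ∎

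### C. Proof of Theorem 1

**Upper boundary.** Proposition 1(i) with $p=1$ gives the bound and shows that every point of the curve is a limit of attainable pairs. By Lemma 2, $\sup_{a>0}\Psi_{d-1}(a)/a=\sigma^{-(d-1)}$. This proves (2).

**Lower boundary.** Let $h$ be the Bayes rule at scale $\sigma$, and put $\psi(x)=\sum_j\pi_jh_j(m_j+\Sigma_j^{1/2}x)$. Lemma 2 gives
$$1-\varepsilon_c^*=\mathbb E\psi(\sigma\xi)\le\Psi_d\big(\mathbb E\psi(\xi)\big)\le\Psi_d(1-\varepsilon_w^*).$$

To approach equality, fix $q>0$ and let $\rho\to0$. By the Vitali covering theorem, $[0,1]^d$ contains finitely many disjoint balls $B_j$, with centers $m_j$ and radii $r_j\le\rho$, of total volume $v\ge1-\rho$. Set $\pi_j=|B_j|/v$ and $\Sigma_j=(r_j^2/q)I_d$. For $s\in\{1,\sigma\}$,
$$\pi_jf_{j,s}(x)=\frac{C_s}{v}\exp\Big(-\frac{q\|x-m_j\|^2}{2s^2r_j^2}\Big),$$
where $C_s$ depends only on $d$, $q$ and $s$. Split the integral $\int\max_j\pi_jf_{j,s}$ into three parts.

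- On $B_j$, class $j$ attains the maximum. So the balls contribute exactly $F_d(q/s^2)$.
- The rest of the cube $[-\sqrt\rho,1+\sqrt\rho]^d$ contributes at most $(C_s/v)\big((1+2\sqrt\rho)^d-v\big)\to0$.
- The exterior of this cube contributes at most $\mathbb P(\|X-m_Y\|\ge\sqrt\rho)\le d\rho/q\to0$.

Hence $(1-\varepsilon_w^*,1-\varepsilon_c^*)\to(F_d(q),F_d(q/\sigma^2))$. Varying $q$ traces the lower boundary.

**Interior.** Combine two problems with weights $\lambda$ and $1-\lambda$, and translate the second to infinity. For nonnegative integrable $f,g$, we have $\int\min(f,g(\cdot-z))\to0$ as $\|z\|\to\infty$. So both Bayes errors converge to the corresponding convex combinations. The closure of the range is therefore convex. It contains both boundary curves, so it equals (1). ∎

### D. Proof of Corollary 1

*(i)* The map $\theta\mapsto\sigma^2$ is a homeomorphism from $[0,1/2]$ onto $[1/2,1]$. Write $\varphi(\theta)=g(\sigma^2)$, and extend $g$ continuously by constants to $[0,\infty)$.

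For $k\ge2$, let $2\pi\omega(u)\in[0,2\pi)$ be the polar angle of $(u_1,u_2)$. Under $\gamma_s$, the variable $\omega$ is uniform on $[0,1)$ and independent of $\|u\|$. For $S=\{u:\omega(u)<g(\|u\|^2/k)\}$, this gives
$$\gamma_s(S)=\mathbb E\,g\big(s^2\|\xi\|^2/k\big).$$
Since $g$ is bounded and uniformly continuous, the right side tends to $g(s^2)$ as $k\to\infty$, uniformly for $s\le1$. Apply Theorem 2 with $k$ large.

*(ii)* For the upper bound, let $h$ be the Bayes rule at scale $1$. Apply Lemma 2 to $\psi(x)=1-\sum_j\pi_jh_j(m_j+\Sigma_j^{1/2}x)$ for each $\theta$, and average over $\theta$.

For the lower bound, apply Theorem 2 with $k=d-1$ to the centered ball with $\gamma_1(S)=a-\eta$. Then $\varepsilon_w^*\le a$. At each $\theta$, every model has error at least $\Psi_{d-1}(a-\eta)-\eta$. Average over $\theta$ and let $\eta\to0$.

Finally, the law of large numbers gives $\Psi_k(a)\to1$ for each $\theta\in(0,1)$. Dominated convergence completes the proof. ∎

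### E. Proof of Proposition 2

*(i)* By (5), two samples at scale $\sigma$ can simulate one sample at scale $1$. Therefore
$$1-\varepsilon_w^*\le\frac1K\iint\max_jf_{j,\sigma}(x)f_{j,\sigma}(x')\,dx\,dx'\le\frac1K\Big(\int\max_jf_{j,\sigma}\Big)^2=K(1-\varepsilon_c^*)^2.$$

*(ii)* We use Shannon's random coding argument [15] and Wolfowitz's strong converse argument [16]. By Theorem 3, fix a problem with $K_0$ equiprobable classes and $I_c<I_w$. Let $\bar f_s$ be its mixture density at scale $s$. Set $\delta=(I_w-I_c)/5$ and $n=\lfloor\log K/(I_c+2\delta)\rfloor$. For large $K$,
$$n(I_c+2\delta)\le\log K\le n(I_w-2\delta).$$

Draw $K$ words independently and uniformly from $\{1,\dots,K_0\}^n$. A word $\mathbf j$ defines the Gaussian class with density $\prod_if_{j_i,s}(x_i)$ at scale $s$. Its score is
$$\imath_s(\mathbf j,x)=\sum_{i=1}^n\log\frac{f_{j_i,s}(x_i)}{\bar f_s(x_i)}.$$
For the true word, averaged over the random code, the summands are i.i.d. with mean $I(s)$. Each summand $Z$ satisfies $Z\le\log K_0$ and $\mathbb Ee^{-Z}=1$. Chernoff's bound therefore gives $b>0$ with
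$$\mathbb P\big(|\imath_s-nI(s)|\ge n\delta\big)\le2e^{-bn}\qquad(s\in\{1,\sigma\}).$$

At scale $1$, output a word whose score exceeds $n(I_w-\delta)$. An independent wrong word has $\mathbb Ee^{\imath_1}=1$, so it passes this threshold with probability at most $e^{-n(I_w-\delta)}$. Hence the new problem satisfies
$$\mathbb E\,\varepsilon_w^*\le2e^{-bn}+e^{-n\delta}.$$

At scale $\sigma$, a class density is at most $e^{n(I_c+\delta)}\prod_i\bar f_\sigma(x_i)$ wherever its score is at most $n(I_c+\delta)$. Since the decision regions are disjoint,
$$\mathbb E(1-\varepsilon_c^*)\le2e^{-bn}+e^{n(I_c+\delta)}/K\le2e^{-bn}+e^{-n\delta}.$$

Some code thus has $\varepsilon_w^*+(1-\varepsilon_c^*)\le4e^{-bn}+2e^{-n\delta}$. This is at most $K^{-\beta}$ for a suitable $\beta>0$ and all large $K$. The dimension is a fixed multiple of $n=O_\theta(\log K)$. ∎
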